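\documentclass[10pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}

\title{An elementary proof of the existence and uniqueness\\ of a power price equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Troha and Hauser on electricity forward markets with mean-variance players and with capacity and ramping constraints. Suppose that the market can be cleared strictly within the constraints, that the players are risk averse, that the covariance matrix of the prices is nonsingular, and that the artificial bounds on trades and prices are large. Then an equilibrium exists and its trades are unique. The price is also unique if, in one equilibrium, every delivery period has a power plant with no active constraint. The proof consists of one limit and one inequality, and uses no fixed point, separation or multiplier theorem. We also prove the Jacobian criteria of the original paper. One of them needs an additional hypothesis, as we show by an example.
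\end{abstract}

\noindent{\footnotesize\textbf{Key words.} electricity, term structure, competitive equilibrium, mean-variance, penalty method, marginal cost.}

\section{Introduction}

Since power cannot be stored, its forward prices depend on what the power plants are able to deliver in each period. Game theoretic models derive these prices from the decisions of producers and consumers. A two-stage mean-variance model was given in \cite{BL}, and a multi-stage one in \cite{Bu}. Troha and Hauser \cite{TH} allowed many players, fuel and emission markets, and capacity and ramping constraints. Their main result, also treated in \cite{Tr}, is that under strict feasibility and nondegeneracy assumptions an equilibrium exists, and that its price is unique if each delivery period has a plant with strictly feasible production. The earlier work relevant to proving this result falls into fixed point, welfare, and penalty approaches.

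The fixed point approach is that of \cite{TH}. A fictitious player sets the prices, as in \cite{AD}, and existence follows from the theorem of Debreu \cite{De}. Prices and volumes are bounded by an asymptotic study of the KKT conditions. For uniqueness, the Jacobian of the excess demand is computed and shown to be negative definite. This step draws on parametric quadratic programming, Clarke's generalized Jacobian, a nonsmooth mean value theorem and the generalized Bott--Duffin inverse.

The welfare approach goes back to \cite{Sa,Ne}. One maximizes the total utility subject to market clearing, and a duality or multiplier theorem supplies the price. It is standard for power markets; see \cite{ABK} for welfare theorems and \cite{GSSZ,KSS} for uniqueness results on networks. For the present model, \cite{TH2} gives a quadratic programming formulation for computation, and refers to \cite{TH} for existence and uniqueness.

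The penalty approach comes from optimization. A constraint is replaced by a smooth penalty, and its multiplier is obtained as a limit of slopes of the penalty. This is how the multiplier rule is proved in \cite{Be,Mc}; a recent account is \cite{HS}.

Our proof applies the third approach to the total utility. The penalty is a smoothed absolute value, a familiar device (compare \cite{Nes}), scaled so that its slopes stay within the price bounds. One limit then gives a Nash equilibrium for every price bound, without a fixed point or duality theorem. The rest of the theorem is read off from the inequality \eqref{eq:key}. Near a strictly feasible point it bounds the prices and the trades, and near an equilibrium it identifies the price as a marginal cost. We introduce no multipliers for the players' constraints and invert no matrix. The only tools are compactness, differentiation along a segment, and concavity. The individual ideas are classical, including bounding prices by means of a strictly feasible point \cite{Uz} and pricing at the cost of a marginal plant \cite{Sc}. Our contribution is to combine them into a complete proof of little more than a page.

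Section \ref{sec:model} recalls the model. The main result, Theorem \ref{thm:main}, is proved in Sections \ref{sec:ex} and \ref{sec:un}. Section \ref{sec:jac}, which that proof does not use, treats the Jacobian criteria of \cite{TH} and corrects one of them. Section \ref{sec:mean} concerns risk neutral players, and Section \ref{sec:con} concludes. Statement numbers for \cite{TH} refer to its arXiv version.

\section{Problem description}\label{sec:model}

The model is that of \cite{TH}. There are finite nonempty sets $P$ of producers, $C$ of consumers and $L$ of fuels. The finite set $R^{p,l}$ consists of the plants of producer $p$ that burn fuel $l$, and the market has at least one plant. Power is delivered at times $T_j$, $j\in J=\{1,\dots,T'\}$. Delivery $j$ is traded at the times indexed by a finite nonempty set $I_j$. A \emph{contract} is a pair $a=(i,j)$ with $i\in I_j$, and $N$ is the number of contracts.

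The unknown is the vector $x\in\mathbb{R}^N$ of expected discounted electricity prices, denoted by $\mathbb{E}^{\tilde{\mathbb{P}}}[\Pi]$ in \cite{TH}. The expected discounted fuel and emission prices $\bar G$ and $\bar G_{em}$ are given. So is the joint covariance matrix $\hat Q\succeq0$ of the discounted electricity, fuel and emission prices, whose electricity block is $\hat Q_1$. In this model $\hat Q$ does not depend on $x$.

\subsection{Producer}

Producer $p$ chooses $v_p=(V_p,F_p,O_p,W_p)$. Here $V_p(a)$, $F_{p,l}(a)$ and $O_p(a)$ are its purchases of electricity, fuel $l$ and emission certificates for contract $a$, and $W_p$ lists the outputs $W_r(j)$ of its plants. Each plant obeys the capacity and ramping constraints
\begin{equation}\label{eq:plant}
0\le W_r(j)\le \overline W^{\,r}_{max}\quad(j\in J),\qquad
\triangle\overline W^{\,r}_{min}\le W_r(j+1)-W_r(j)\le\triangle\overline W^{\,r}_{max}\quad(j<T').
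\end{equation}
A unit of output from $r\in R^{p,l}$ requires $c^r>0$ units of fuel and $g^l>0$ certificates. Trades must match production, so for all $j\in J$ and $l\in L$,
\begin{equation}\label{eq:bal}
\begin{gathered}
-\sum_{i\in I_j}V_p(i,j)=\sum_{l'\in L}\sum_{r\in R^{p,l'}}W_r(j),\qquad
\sum_{i\in I_j}F_{p,l}(i,j)=\sum_{r\in R^{p,l}}c^rW_r(j),\\
\sum_aO_p(a)=\sum_{j'\in J}\sum_{l'\in L}\sum_{r\in R^{p,l'}}g^{l'}W_r(j').
\end{gathered}
\end{equation}
There are also the \emph{trading limits} $|V_p(a)|\le V_{trade}$ and $|F_{p,l}(a)|,|O_p(a)|\le F_{trade}$. These constraints define the feasible set $S_p$. We call $v_p'=(V_p,F_p,O_p)$ the \emph{trades} of $p$. With risk aversion $\lambda_p\ge0$, its utility is
\[
\Psi_p(v_p,x)=-x^\top V_p-\bar G^\top F_p-\bar G_{em}^\top O_p-\tfrac12\lambda_p\,(v_p')^\top\hat Q\,v_p'.
\]

\subsection{Consumer}

Consumer $c$ serves a share $p_c\ge0$ of the inelastic demand $D(T_j)$, where $\sum_cp_c=1$. It chooses only its trades $v_c=V_c\in\mathbb{R}^N$. The feasible set $S_c$ is defined by the trading limits $|V_c(a)|\le V_{trade}$ and by
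\begin{equation}\label{eq:dem}
\sum_{i\in I_j}V_c(i,j)=p_cD(T_j)\qquad(j\in J).
\end{equation}
With risk aversion $\lambda_c\ge0$, its utility is
\[
\Psi_c(v_c,x)=-x^\top V_c-\tfrac12\lambda_cV_c^\top\hat Q_1V_c.
\]

\subsection{The hypothetical market agent}

This player chooses $x$ so as to maximize the value $x^\top\sum_{k\in P\cup C}V_k$ of the excess demand. The undiscounted expected prices are bounded in absolute value by $\Pi_{max}>0$, so its feasible set is
\[
S_M=\{x\in\mathbb{R}^N:|x_a|\le b_a\text{ for all }a\},\qquad b_{(i,j)}=e^{-\hat rT_j}\Pi_{max},
\]
where $\hat r$ is the interest rate.

\subsection{Matrix notation}

Let $v=(v_k)_{k\in P\cup C}$ and $S=\prod_kS_k$. The set $S$ is compact and convex. Define a matrix $Z$ and a function $U$ by
\[
Zv=\sum_kV_k,\qquad U(v)=\sum_k\Psi_k(v_k,0),\qquad\text{so that}\qquad\sum_k\Psi_k(v_k,x)=U(v)-x^\top Zv.
\]
The function $U$ is a concave polynomial of degree at most two in the trades. It does not involve $V_{trade}$, $F_{trade}$ or $\Pi_{max}$.

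We say that $v\in S$ is \emph{optimal at $x$} if $v_k$ maximizes $\Psi_k(\cdot,x)$ over $S_k$ for every $k\in P\cup C$. Since $S$ is a product, this is equivalent to
\begin{equation}\label{eq:opt}
U(w)-x^\top Zw\le U(v)-x^\top Zv\qquad\text{for all }w\in S.
\end{equation}

\section{Analysis of the model}

We use the two notions of equilibrium and the feasibility assumption of \cite{TH}.

\begin{definition}
A pair $(v,x)\in S\times\mathbb{R}^N$ is a \emph{competitive equilibrium} (CE) if $v$ is optimal at $x$ and $Zv=0$.
\end{definition}

\begin{definition}
A pair $(v,x)\in S\times S_M$ is a \emph{Nash equilibrium} (NE) if $v$ is optimal at $x$ and $y^\top Zv\le x^\top Zv$ for all $y\in S_M$.
\end{definition}

\begin{assumption}\label{as:1}
Some $\bar v\in S$ with $Z\bar v=0$ satisfies all inequality constraints strictly.
\end{assumption}

If this holds for some trading limits, then it holds for all larger ones with the same $\bar v$.

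\subsection{Existence of Solution}\label{sec:ex}

\begin{theorem}\label{thm:ex}
If $S\neq\emptyset$, then a NE exists for every $\Pi_{max}>0$.
\end{theorem}

\begin{proof}
For $\delta>0$, let $v^\delta$ be a maximizer over $S$ of
\[
f_\delta(v)=U(v)-\sum_ab_a\sqrt{(Zv)_a^2+\delta},\qquad\text{and put}\qquad
x^\delta_a=\frac{b_a\,(Zv^\delta)_a}{\sqrt{(Zv^\delta)_a^2+\delta}}.
\]
Then $x^\delta\in S_M$ and $\nabla f_\delta(v^\delta)=\nabla U(v^\delta)-Z^\top x^\delta$. For $w\in S$, the segment from $v^\delta$ to $w$ lies in $S$, so $\nabla f_\delta(v^\delta)^\top(w-v^\delta)\le0$. Since $U$ is concave,
\[
U(w)-U(v^\delta)\le\nabla U(v^\delta)^\top(w-v^\delta)\le(x^\delta)^\top Z(w-v^\delta).
\]
By compactness, $(v^\delta,x^\delta)$ converges to some $(v,x)\in S\times S_M$ along a sequence $\delta\to0$. In the limit the last display becomes \eqref{eq:opt}. If $(Zv)_a\ne0$, the formula for $x_a^\delta$ gives $x_a=b_a\operatorname{sgn}(Zv)_a$. Hence $x^\top Zv=\sum_ab_a|(Zv)_a|\ge y^\top Zv$ for all $y\in S_M$.
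\end{proof}

The remaining parts of the main theorem all come from the next inequality.

\begin{lemma}\label{lem:key}
If $(v,x)$ is a NE or a CE, then
\begin{equation}\label{eq:key}
U(w)-x^\top Zw\le U(v)\qquad\text{for all }w\in S.
\end{equation}
In particular, the decisions $v$ of every CE maximize $U$ over the convex set $\{w\in S:Zw=0\}$.
\end{lemma}

\begin{proof}
In \eqref{eq:opt} we have $x^\top Zv\ge0$, because $0\in S_M$ for a NE and $Zv=0$ for a CE.
\end{proof}

\begin{definition}
A plant $r$ is \emph{strictly feasible in period $j$} if all the inequalities in \eqref{eq:plant} that involve $W_r(j)$ are strict. A point $v\in S$ is \emph{regular} if no trading limit is active and every period has a strictly feasible plant. The plant and its owner may depend on the period.
\end{definition}

Let $v$ be regular. For each contract $a=(i,j)$, choose a plant $r\in R^{p,l}$ that is strictly feasible in period $j$. Let $d_a$ be the decision vector whose only nonzero entries are
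\[
W_r(j)=1,\qquad V_p(a)=-1,\qquad F_{p,l}(a)=c^r,\qquad O_p(a)=g^l.
\]
In words, the owner produces one more unit, sells it through contract $a$, and buys the fuel and certificates for it. Adding a multiple of $d_a$ to $v$ preserves \eqref{eq:bal} and \eqref{eq:dem}, and affects only inequalities that are strict at $v$. Hence there is an $\epsilon>0$ such that, with $e_a$ the $a$-th unit vector,
\begin{equation}\label{eq:move}
v+sd_a\in S\quad\text{and}\quad Z(v+sd_a)=Zv-se_a\qquad\text{for all $a$ and }|s|\le\epsilon.
\end{equation}

\begin{proposition}\label{pr:price}
Let Assumption \ref{as:1} hold. The prices of all NE and all CE are bounded by a constant independent of $\Pi_{max}$. For all large $\Pi_{max}$, the NE and the CE coincide. In particular, a CE exists.
\end{proposition}

\begin{proof}
The point $\bar v$ is regular. Take $d_a$ and $\epsilon$ for this point, and put $w=\bar v\pm\epsilon d_a$ in \eqref{eq:key}. This gives
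\begin{equation}\label{eq:bound}
\pm\epsilon x_a\le\max_SU-U(\bar v\pm\epsilon d_a),
\end{equation}
which is the required bound. For large $\Pi_{max}$ it places $x$ in the interior of $S_M$. An interior point of $S_M$ maximizes $y\mapsto y^\top Zv$ over $S_M$ if and only if $Zv=0$, so the two notions of equilibrium agree. Theorem \ref{thm:ex} now provides a CE.
\end{proof}

\subsection{Uniqueness of Solution}\label{sec:un}

The second assumption is risk aversion together with \cite[Assumption 3.8]{TH}, in the form in which it is used there.

\begin{assumption}\label{as:2}
$\hat Q\succ0$, and $\lambda_k>0$ for all $k\in P\cup C$.
\end{assumption}

Under this assumption $U$, as a function of the trades, is a quadratic with negative definite Hessian.

\begin{proposition}\label{pr:trade}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Then all CE have the same trades. If $V_{trade}$ and $F_{trade}$ are large enough, no trading limit is active in a CE.
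\end{proposition}

\begin{proof}
The first claim follows from Lemma \ref{lem:key}, because $U$ is strictly concave in the trades. Putting $w=\bar v$ in \eqref{eq:key} gives $U(v)\ge U(\bar v)$. This confines the trades to a bounded set, which does not change when the trading limits are raised.
\end{proof}

\begin{proposition}\label{pr:uniq}
Let $(v^*,x^*)$ be a CE with $v^*$ regular, and let the vectors $d_a$ be chosen for $v^*$. Then every CE $(v,x)$ satisfies
\begin{equation}\label{eq:mc}
x_a=-\nabla U(v^*)^\top d_a\qquad\text{for all }a.
\end{equation}
In particular, $x=x^*$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:key}, $U(v)=U(v^*)$. Putting $w=v^*+sd_a$ in \eqref{eq:key} therefore gives
\[
U(v^*+sd_a)+sx_a\le U(v^*)\qquad(|s|\le\epsilon).
\]
Equality holds at $s=0$, so the derivative of the left side vanishes there. This is \eqref{eq:mc}.
\end{proof}

The right side of \eqref{eq:mc} is the expected fuel and emission cost of one more unit from the chosen plant, plus the marginal change in its owner's risk term. We can now state the theorem of Troha and Hauser in full.

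\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There is a constant $M$ such that the following statements hold whenever $V_{trade},F_{trade},\Pi_{max}>M$.
\begin{enumerate}
\item A NE exists, and the NE are exactly the CE. No trading limit or price bound is active in an equilibrium.
\item The electricity, fuel and emission trades of each player are the same in all equilibria.
\item If, in one equilibrium, every delivery period has a strictly feasible plant, then the equilibrium price is unique and is given by \eqref{eq:mc}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption \ref{as:2}, $U$ is bounded above on the whole space. Thus \eqref{eq:bound} gives a price bound that remains valid when the trading limits are raised, and one $M$ serves in both Proposition \ref{pr:price} and Proposition \ref{pr:trade}. These give points 1 and 2. By point 1, the decisions of the equilibrium in point 3 are regular, so Proposition \ref{pr:uniq} applies.
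\end{proof}

\subsection{The Jacobian Criteria}\label{sec:jac}

In \cite{TH}, point 3 is reached through two theorems on the Jacobian of the excess demand. We did not need them, but they also have short proofs. Throughout this subsection, $S\ne\emptyset$ and Assumption \ref{as:2} holds. By strict concavity, the optimal trades of player $k$ at any price $x$ are unique. Let $\cZ_k(x)$ be its optimal $V_k$, and let $\cZ=\sum_k\cZ_k$. Define the matrix $\hat A_1$ by $(\hat A_1V)_j=\sum_{i\in I_j}V(i,j)$.

The first result contains \cite[Theorem 3.26]{TH}, which likewise concerns points of differentiability with inactive trading limits.

\begin{proposition}\label{pr:jac}
Let every $\cZ_k$ be differentiable at $x$. Then $h^\top\cD\cZ_k(x)h\le0$ for all $h$ and $k$. If some regular $v$ is optimal at $x$, then $h^\top\cD\cZ(x)h<0$ for all $h\ne0$, and $\sum_{p\in P}\hat A_1\cD\cZ_p(x)\hat A_1^\top$ has full rank.
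\end{proposition}

\begin{proof}
Adding the optimality inequalities of player $k$ at $x$ and at $x+th$ gives $th^\top(\cZ_k(x+th)-\cZ_k(x))\le0$. Dividing by $t^2$ and letting $t\to0$ proves the first claim.

For the second, choose $a$ with $h_a\neq0$. By \eqref{eq:opt} and \eqref{eq:move}, the strictly concave quadratic $s\mapsto U(v+sd_a)+sx_a$ has its maximum at $0$. It therefore equals $U(v)-\kappa s^2$ for some $\kappa>0$. Let $w$ be optimal at $x+th$. Compare $w$ with $v+sd_a$ at that price, and add \eqref{eq:opt}. The result is
\[
th^\top(Zw-Zv)\le\kappa s^2-sth_a\qquad(|s|\le\epsilon).
\]
Take $s=th_a/(2\kappa)$, divide by $t^2$ and let $t\to0$. This gives $h^\top\cD\cZ(x)h\le-h_a^2/(4\kappa)<0$. Finally, $\hat A_1\cZ_c$ is constant for $c\in C$ by \eqref{eq:dem}. The sum in the statement thus equals $\hat A_1\cD\cZ(x)\hat A_1^\top$, which is negative definite because $\hat A_1^\top$ is injective.
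\end{proof}

The second result concerns the piecewise smooth setting of \cite[Theorem 3.22]{TH}. Suppose that, on an open neighborhood of $x$, the map $\cZ$ is continuous and agrees at each point with one of finitely many $C^1$ maps $\cZ^m$. Let $E_m$ be the closure of the interior of $\{\cZ=\cZ^m\}$. As in \cite{RS}, $m$ is called \emph{essentially active} at $x$ if $x\in E_m$.

\begin{proposition}\label{pr:pc}
In this setting, let $x$ be the price of a CE, and let $\cD\cZ^m(x)$ be nonsingular for every $m$ that is essentially active at $x$. Then every CE has the price $x$.
\end{proposition}

\begin{proof}
Let $(v,x)$ and $(w,y)$ be CE. Since $U(v)=U(w)$ and $Zv=Zw=0$, the point $v$ is optimal at $y$ as well as at $x$. Condition \eqref{eq:opt} is affine in the price, so $v$ is optimal on the whole segment from $x$ to $y$, and $\cZ=0$ there.

The finitely many relatively closed sets $\{\cZ=\cZ^m\}$ cover the neighborhood and have nowhere dense boundaries. Their interiors therefore have a dense union, and the sets $E_m$ also cover the neighborhood. Hence one $E_m$ contains $x+t_n(y-x)$ for a sequence $t_n\downarrow0$, and so it contains $x$. By continuity, $\cZ^m=\cZ=0$ at all these points. Thus $\cD\cZ^m(x)(y-x)=0$, and $y=x$.
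\end{proof}

Let $\bar S_M$ be the set of prices at which, in some period, either no plant can raise or no plant can lower its optimal output, with its other outputs held fixed. Theorem 3.22 of \cite{TH} asserts uniqueness when the essentially active Jacobians are negative definite at all prices outside $\bar S_M$. Proposition \ref{pr:pc} proves this \emph{provided that some equilibrium price lies outside $\bar S_M$}. In \cite{TH} this proviso is deduced from Lemma 3.7 of that paper. When a ramping constraint binds, however, that lemma can fail, and the proviso cannot be omitted.

\begin{example}
Take two periods with one contract each, one fuel, and one consumer with demand $(1,6)$. Two producers own one plant each. The plants have capacities $2$ and $7$ and ramping bounds $\pm1$ and $\pm7$, so their feasible outputs form the polygons
\[
K_1=\{W\in[0,2]^2:|W(2)-W(1)|\le1\},\qquad K_2=[0,7]^2.
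\]
Let $\hat r=0$, $\bar G=\bar G_{em}=0$, $c^r=g^l=1$ and $\lambda_k=2/5$, and let the trading limits and $\Pi_{max}$ exceed $7$. The six prices have unit variance and are uncorrelated, except that the two electricity prices have covariance $-1/2$. Then Assumption \ref{as:2} holds. The outputs $(\frac12,\frac12)$ and $(\frac12,\frac{11}2)$ verify Assumption \ref{as:1}.

A producer with output $W$ has $V=-W$ and $F=W$, and it is best to split the emission purchases equally. The variance of its profit is then
\[
\bigl(\|W\|^2-W(1)W(2)\bigr)+\|W\|^2+\tfrac12\bigl(W(1)+W(2)\bigr)^2=\tfrac52\|W\|^2,
\]
and its utility is $x^\top W-\frac12\|W\|^2$. The optimal output of plant $r$ is thus the Euclidean projection $\pi_r(x)$ of $x$ onto $K_r$, and $\cZ(x)=(1,6)-\pi_1(x)-\pi_2(x)$.

If $x_j\le0$, no plant can lower its output in period $j$, since that would bring its output closer to $x$. Likewise, if $x_j\ge7$, no plant can raise it. So every price outside $\bar S_M$ lies in $(0,7)^2$, where $\pi_2$ is the identity. The map $\pi_1$ is piecewise affine, and its linear parts are orthogonal projections. Hence every essentially active Jacobian of $\cZ$ outside $\bar S_M$ is $\preceq-I$.

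Nevertheless, $x=(t,4)$ is an equilibrium price for every $t\in[-1,0]$. Clearly $\pi_2(x)=(0,4)$. Also $\pi_1(x)=(1,2)$, because
\[
x-(1,2)=(1-t)(-1,1)+(1+t)(0,1)
\]
is a nonnegative combination of the outer normals of $K_1$ at that vertex. Thus $\cZ(x)=0$. Neither plant can lower its output in period $1$, so the example is consistent with Theorem \ref{thm:main}.
\end{example}

\subsection{Mean Maximization}\label{sec:mean}

Theorem \ref{thm:ex} and Propositions \ref{pr:price} and \ref{pr:uniq} do not use Assumption \ref{as:2}. They therefore cover a singular $\hat Q$ and players with $\lambda_k=0$. In particular, under Assumption \ref{as:1} the mean maximization problem of \cite{TH} has a CE, and its price is unique if some CE has regular decisions. In this case the trades need not be unique, and the inactivity of the trading limits has to be checked as part of regularity.

\section{Conclusions}\label{sec:con}

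We have proved the theorem of Troha and Hauser, under its original assumptions, from compactness and elementary calculus. A smooth penalty on the excess demand yields an equilibrium. The inequality \eqref{eq:key} then shows that large artificial bounds are inactive, that the trades are unique, and that a strictly feasible plant in each period determines the price. The Jacobian of the excess demand is not needed for these conclusions. If it is used as a test for uniqueness, it should be examined at an equilibrium price.

\begin{thebibliography}{99}

\bibitem{ABK} \textsc{M.~\c{S}. Ahunbay, M. Bichler, and J. Kn\"orr}, \emph{Pricing optimal outcomes in coupled and non-convex markets: theory and applications to electricity markets}, arXiv:2209.07386, 2022.

\bibitem{AD} \textsc{K.~J. Arrow and G. Debreu}, \emph{Existence of an equilibrium for a competitive economy}, Econometrica, 22 (1954), pp.~265--290.

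\bibitem{Be} \textsc{E.~J. Beltrami}, \emph{A constructive proof of the Kuhn--Tucker multiplier rule}, J. Math. Anal. Appl., 26 (1969), pp.~297--306.

\bibitem{BL} \textsc{H. Bessembinder and M.~L. Lemmon}, \emph{Equilibrium pricing and optimal hedging in electricity forward markets}, J. Finance, 57 (2002), pp.~1347--1382.

\bibitem{Bu} \textsc{W. B\"uhler}, \emph{Risk premia of electricity futures: a dynamic equilibrium model}, in Risk Management in Commodity Markets, Wiley, 2009, pp.~61--80.

\bibitem{De} \textsc{G. Debreu}, \emph{A social equilibrium existence theorem}, Proc. Nat. Acad. Sci. USA, 38 (1952), pp.~886--893.

\bibitem{GSSZ} \textsc{V. Grimm, L. Schewe, M. Schmidt, and G. Z\"ottl}, \emph{Uniqueness of market equilibrium on a network: a peak-load pricing approach}, European J. Oper. Res., 261 (2017), pp.~971--983.

\bibitem{HS} \textsc{G. Haeser and D.~O. Santos}, \emph{A 4-steps elementary proof of existence of Lagrange multipliers}, Optimization Online, 2025.

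\bibitem{KSS} \textsc{V. Krebs, L. Schewe, and M. Schmidt}, \emph{Uniqueness and multiplicity of market equilibria on DC power flow networks}, European J. Oper. Res., 271 (2018), pp.~165--178.

\bibitem{Mc} \textsc{E.~J. McShane}, \emph{The Lagrange multiplier rule}, Amer. Math. Monthly, 80 (1973), pp.~922--925.

\bibitem{Ne} \textsc{T. Negishi}, \emph{Welfare economics and existence of an equilibrium for a competitive economy}, Metroeconomica, 12 (1960), pp.~92--97.

\bibitem{Nes} \textsc{Yu. Nesterov}, \emph{Smooth minimization of non-smooth functions}, Math. Program., 103 (2005), pp.~127--152.

\bibitem{RS} \textsc{D. Ralph and S. Scholtes}, \emph{Sensitivity analysis of composite piecewise smooth equations}, Math. Program., 76 (1997), pp.~593--612.

\bibitem{Sa} \textsc{P.~A. Samuelson}, \emph{Spatial price equilibrium and linear programming}, Amer. Econ. Rev., 42 (1952), pp.~283--303.

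\bibitem{Sc} \textsc{F.~C. Schweppe, M.~C. Caramanis, R.~D. Tabors, and R.~E. Bohn}, \emph{Spot Pricing of Electricity}, Kluwer, 1988.

\bibitem{Tr} \textsc{M. Troha}, \emph{Fundamental Models for the Dynamics of Electricity Prices}, DPhil thesis, University of Oxford, 2015.

\bibitem{TH} \textsc{M. Troha and R. Hauser}, \emph{The existence and uniqueness of a power price equilibrium}, arXiv:1408.2464, 2014.

\bibitem{TH2} \textsc{M. Troha and R. Hauser}, \emph{Calculation of a power price equilibrium}, arXiv:1409.6645, 2014.

\bibitem{Uz} \textsc{H. Uzawa}, \emph{Iterative methods for concave programming}, in Studies in Linear and Non-linear Programming, K.~J. Arrow, L. Hurwicz, and H. Uzawa, eds., Stanford University Press, 1958, pp.~154--165.

\end{thebibliography}

\end{document}
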